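\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eK}{\mathsf{K}}
\newcommand{\eE}{\mathsf{E}}
\newcommand{\Rb}{R_n^{\mathrm{bin}}}
\newcommand{\Rr}{R_n^{\mathrm{raw}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{A Critical Bin Width for Normal Mixtures:\\ with the Exponential Cost of Exceeding It}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
Normal mixtures are often fitted to bin counts, and wider bins make the fit cheaper. We ask how wide the bins can be before the histogram becomes a poor substitute for the sample. For mixtures of $K$ normal components with arbitrary weights and means, and with standard deviations at least $\sigma$, there is a sharp transition at the width $\pi\sigma/\sqrt{8K}$. Suppose the bins are $\theta$ times this wide. If $\theta<1$, binning raises the minimax $L^1$ risk for the latent density by at most a factor depending on $\theta$ alone, for every $K$ and every sample size $n\ge K$. The posterior of the latent density then contracts under the usual prior mass condition, with no refinement of the bins. If $\theta>1$, binning multiplies the large-sample risk by $\exp\{4K\Psi(\theta)+O(\log K)\}$, where $\Psi$ is an explicit positive function given by elliptic integrals. Both results rest on an exact reduction. For any set of bin boundaries, the worst-case loss of Kolmogorov distance between two mixtures solves an extremal problem for polynomials of degree $4K-3$ with a Gaussian weight.
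\end{abstract}

\section{Introduction}

When a dataset is very large, or cannot be released, a normal mixture may be fitted to its histogram. \citet{warr2026} develop a Bayesian model for this purpose whose computing time grows roughly linearly with the number of bins. In their simulations, accuracy improves as the bins narrow and then levels off. Their contraction theorem concerns a piecewise constant density on bins that shrink with the sample size. They explain that it need not extend to the mixture density itself, which might oscillate inside the bins.

This raises a quantitative question. The difference of two mixtures can oscillate much faster than any one component, because components can cancel. How fast can it oscillate when there are only $K$ components, and which bins are narrow enough to detect it? We determine the critical width, including its constant, and the exponential rate at which information is lost beyond it.

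\subsection{Literature Review}

Mixtures were fitted to grouped data by \citet{mclachlan1988} with the EM algorithm, and by \citet{alston2010} with Bayesian methods. \citet{antonazzo2023} show that about $4K$ cut points identify a univariate normal mixture. Identifiability does not say how much information survives. \citet{fotakis2021} measure this by calling a partition $\alpha$-information preserving when it retains a fraction $\alpha$ of every total variation distance, and they assume this property in their study of Gaussian mean estimation. The quantity $\kappa$ below is the reciprocal of the best $\alpha$ for normal mixtures. With unbinned data, the sample complexity of density estimation is known to be essentially linear in $K$ \citep{chan2014,suresh2014}.

\citet{kalai2010} bound the number of zeros of a linear combination of normal densities, and we use their bound. Sign changes and moment matching also underlie the solution of the Ho--Nguyen conjecture by \citet{zhang2026}. Pairs of two-component mixtures that share five moments give the lower bounds of \citet{hardt2015}, and our hard pairs are of the same kind. In approximation theory, \citet{erdelyi2006,erdelyi2009} proves Bernstein and Remez inequalities for sums of Gaussians with a common variance. The square root of the number of terms already appears there as a frequency scale. Comparison theorems for exponential sums are developed in \citet{borwein1995}.

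The growth of polynomials bounded on an equispaced grid was studied by \citet{coppersmith1992}. \citet{kuijlaars2023} finds the exact exponential rate on an interval using the constrained equilibrium measures of \citet{rakhmanov1996}. We follow the same principle for a Gaussian weight. The equilibrium measure for that case was found by \citet{douglas1993} in two-dimensional gauge theory, and is treated rigorously by \citet{levy2015} and \citet{liechty2016}.

\subsection{Our Contributions}

The first contribution is an exact reduction from normal mixtures with unequal variances to weighted polynomials. Its main ingredient extends the log-convexity of Laplace transforms to functions that change sign. The second is the critical bin width, with a bound free of $K$ below it and the exact exponent above it. The third is to show that the minimax risk has the same threshold and exponent, and to derive a posterior bound for the latent density with fixed bins. None of the results requires separated components, bounded means, or a lower bound on the weights. To our knowledge, neither the threshold nor the exponent was known previously.

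Section~\ref{sec:model} gives the model and the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Model and Results}\label{sec:model}

\subsection{Model for a Single Histogram}

Let $\phi$ and $\Phi$ be the standard normal density and cumulative distribution function (CDF). Write $\cG_{K,\sigma}$ for the class of densities
\[
g(x)=\sum_{k=1}^K \frac{w_k}{\sigma_k}\,\phi\Big(\frac{x-\mu_k}{\sigma_k}\Big),
\qquad w_k\ge0,\quad \sum_{k=1}^K w_k=1,\quad \mu_k\in\R,\quad \sigma_k\ge\sigma .
\]
The CDFs of $f$ and $g$ are denoted by $F$ and $G$. The bins have boundaries $\tau_m=\tau_0+mh$, $m\in\mathbb Z$, and probabilities $p_m(g)=G(\tau_m)-G(\tau_{m-1})$. From an i.i.d.\ sample $Y_1,\ldots,Y_n$ with density $g$, we observe only the counts
\[
\bm v\mid g\sim\text{Multinomial}(n,\bm p(g)).
\]
\citet{warr2026} merge the empty bins on either side of the data into two unbounded bins. Empty bins do not affect the likelihood, so for equal widths their likelihood agrees with this one.

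We measure the loss caused by binning through
\[
\kappa(K,\theta)=\sup_{f\ne g\in\cG_{K,\sigma}}\frac{\|f-g\|_1}{\|\bm p(f)-\bm p(g)\|_1},
\qquad\text{where}\quad h=\theta\,\frac{\pi\sigma}{\sqrt{8K}} .
\]
This number is at least one. By translation and scaling, it does not depend on $\tau_0$ or $\sigma$.

\subsection{Reduction to Weighted Polynomials}

Let $\cQ_d$ be the set of functions $q(x)=P(x)\phi(x-b)$, where $b\in\R$ and $P$ is a real polynomial of degree at most $d$. The first theorem allows any set $T$ of bin boundaries.

\begin{theorem}\label{thm:reduction}
Let $K\ge1$, $\emptyset\ne T\subset\R$ and $1\le\Lambda<\infty$. The following are equivalent.
\begin{enumerate}
\item $\|F-G\|_\infty\le\Lambda\sup_T|F-G|$ for all $f,g\in\cG_{K,1}$.
\item $\|q\|_\infty\le\Lambda\sup_T|q|$ for all $q\in\cQ_{4K-3}$.
\end{enumerate}
\end{theorem}

The proof shows that the worst case is approached when all $2K$ components merge into one normal distribution of the smallest permitted variance. Spreading out the means or the variances never makes it worse.

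\subsection{The Critical Bin Width}

Let $\eK=\eK(r)$ and $\eE=\eE(r)$ be the complete elliptic integrals of the first and second kind with modulus $r$. For $\theta\ge1$, define $r\in[0,1)$ and $\Psi(\theta)$ by
\begin{equation}\label{eq:Psi}
\pi^2\theta^2=4\eK\{2\eE-(1-r^2)\eK\},
\qquad
\Psi(\theta)=\artanh r-\frac{4r\eK^2}{\pi^2\theta^2}.
\end{equation}
The expression in braces has derivative $\{\eE-(1-r^2)\eK\}/r>0$. Hence the right side of the first equation increases from $\pi^2$ to infinity, and $r$ is unique. We have $\Psi(1)=0$, and Lemma~\ref{lem:eq} shows that $\Psi(\theta)>0$ for $\theta>1$. The usual expansions of $\eK$ and $\eE$ give
\[
\Psi(\theta)\sim\tfrac83(\theta-1)^{3/2}\quad(\theta\downarrow1),
\qquad
\Psi(\theta)=\frac{\pi^2\theta^2}{16}-\log2+o(1)\quad(\theta\to\infty).
\]

\begin{theorem}\label{thm:threshold}
For each $\theta>0$ there is $C_\theta<\infty$ with the following properties.
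\begin{enumerate}
\item If $\theta<1$, then $\kappa(K,\theta)\le C_\theta$ for all $K\ge1$.
\item If $\theta\ge1$, then $|\log\kappa(K,\theta)-4K\Psi(\theta)|\le C_\theta\log K$ for all $K\ge2$.
\end{enumerate}
\end{theorem}

Differences of mixtures thus behave like signals of angular frequency at most $\sqrt{8K}/\sigma$, and the critical width is the corresponding Nyquist spacing. Read in the other direction, narrow bins of width $h$ stably resolve up to about $\pi^2\sigma^2/(8h^2)$ components.

\subsection{Minimax Risk and Posterior Contraction}

Define
\[
\Rb=\inf_{\hat g}\sup_{g\in\cG_{K,\sigma}}E_g\|\hat g-g\|_1,
\]
where the infimum is over estimators based on $\bm v$. Define $\Rr$ in the same way for estimators based on $Y_1,\ldots,Y_n$. For $n\ge K$, the latter is of order $\sqrt{K/n}$ (Lemma~\ref{lem:raw}).

\begin{theorem}\label{thm:minimax}
For each $\theta>0$ there is $C_\theta<\infty$ with the following properties.
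\begin{enumerate}
\item If $\theta<1$, then $\Rb\le C_\theta\Rr$ for all $n\ge K\ge1$.
\item If $\theta\ge1$ and $K\ge2$, then
\[
K^{-C_\theta}e^{4K\Psi(\theta)}\le\frac{\Rb}{\Rr}\le K^{C_\theta}e^{4K\Psi(\theta)} .
\]
The upper bound holds for all $n\ge K$, and the lower bound for all $n\ge n_0(K,\theta)$.
\end{enumerate}
\end{theorem}

Above the threshold, matching the accuracy of a large unbinned sample therefore takes $\exp\{8K\Psi(\theta)+O(\log K)\}$ times as many observations. The upper bounds carry over to the posterior given the counts.

\begin{corollary}\label{cor:post}
Let $g^*\in\cG_{K,\sigma}$ be the true density and let $\Pi$ be a prior on $\cG_{K,\sigma}$. Suppose that $n\epsilon^2\ge K$ and
\[
\Pi\Big(g:\ \int g^*\log\frac{g^*}{g}\le\epsilon^2,\ \int g^*\Big(\log\frac{g^*}{g}\Big)^2\le\epsilon^2\Big)\ge e^{-n\epsilon^2}.
\]
Then, for an absolute constant $C$,
\[
E_{g^*}\Pi\big(\|g-g^*\|_1>C\kappa(K,\theta)\,\epsilon\mid\bm v\big)\le\frac{4}{n\epsilon^2}.
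\]
\end{corollary}

The hypothesis is the usual prior mass condition for unbinned data, and it does not involve the bins. The number of components may be random, provided that it is at most $K$. In contrast with Theorem~1 of \citet{warr2026}, the conclusion concerns the latent density and the bins stay fixed. Their theorem treats H\"older densities, so neither result contains the other.

\section{Discussion}\label{sec:disc}

A natural rule is to make the bins a fixed fraction of the smallest standard deviation. Our results show that this rule fails for rich mixtures. The fraction must shrink like $K^{-1/2}$, and the constant $\pi/\sqrt8$ separates a bounded loss from an exponential one. The transition is that of \citet{douglas1993}, with $\pi^2\theta^2$ in the role of their area parameter. It occurs when the zeros of an extremal polynomial become dense enough to occupy every bin boundary in an interval.

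These are worst-case statements in the $L^1$ distance. A particular well-separated mixture may tolerate wider bins, especially under the Wasserstein loss used in the simulations of \citet{warr2026}. The hard pairs are very close to each other, and we have not estimated the sample size $n_0(K,\theta)$ at which they dominate the risk. At $\theta=1$ we show that the loss is at most polynomial in $K$, but we do not determine its order. For unequal bins, Theorem~\ref{thm:reduction} still reduces the question to one about polynomials.

\appendix

\section{Proof of Theorem \ref{thm:reduction}}

We take $\sigma=1$ throughout the Appendix. A function has \emph{at most $d$ sign changes} if $\R$ splits into at most $d+1$ intervals, on each of which it is nonnegative or nonpositive almost everywhere.

We will use the following form of Rolle's theorem. If such a function is integrable with integral zero and $d\ge1$, then its primitive vanishing at $\pm\infty$ has at most $d-1$ sign changes. Indeed, the primitive is monotone on each interval, so its sign changes are those of its values at the break points.

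Say that $u$ is \emph{supported by} $\cQ_d$ if, whenever $u(x_0)\ne0$, there is $q\in\cQ_d$ with $|q|\le|u|$ on $\R$ and $q(x_0)=u(x_0)$. For differentiable $u$, this forces $q'(x_0)=u'(x_0)$. The proof has three lemmas.

\begin{lemma}[Supporting functions for Laplace transforms]\label{lem:laplace}
Let $v$ have at most $d$ sign changes, and suppose that $L(x)=\int e^{xt}v(t)\,dt$ converges absolutely for all real $x$. If $L(x_0)\ne0$, there are $b\in\R$ and a real polynomial $P$ of degree at most $d$ such that
\[
|P(x)|e^{bx}\le|L(x)|\quad\text{for all }x\in\R,
\qquad P(x_0)e^{bx_0}=L(x_0).
\]
\end{lemma}

\begin{proof}
Multiplying $v$ by $\pm e^{x_0t}$, we may assume that $x_0=0$ and $L(0)>0$. We use induction on $d$. For $d=0$, Jensen's inequality gives $L(x)\ge L(0)e^{bx}$, where $b$ is the mean of the density $v/L(0)$. Now let $d\ge1$.

\emph{Case 1: $L$ has a real zero $z$.} The function $W(t)=\int_{-\infty}^te^{zs}v(s)\,ds$ has at most $d-1$ sign changes and decays faster than any exponential at $\pm\infty$. Integration by parts gives
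\[
L(x)=(z-x)\int e^{xt}e^{-zt}W(t)\,dt .
\]
Apply the induction hypothesis to $e^{-zt}W(t)$, and multiply the resulting polynomial by $z-x$.

\emph{Case 2: $L>0$ on $\R$.} We lower $L$ while keeping $L(0)$ fixed. We may assume that $d$ is minimal for $v$. Then $v$ is an alternating sum of nonzero functions $v_0,\ldots,v_d\ge0$ carried by consecutive intervals $I_0,\ldots,I_d$. For any sum of this form, the Laplace transform has the sign of the last term near $+\infty$ and of the first term near $-\infty$. Both signs are therefore positive, so $d\ge2$ and $v=v_0-v_1+v_2-\cdots$.

Let $\bar v_j=v_j/\int v_j$. Choose $a\in(0,1)$ so that
\[
\nu=a\bar v_0-\bar v_1+(1-a)\bar v_2
\]
has first moment zero. Its integral is also zero, so its Laplace transform $D$ satisfies $D(0)=0$. Moreover $D\ge0$, by the classical cut criterion for convex order. To see this, subtract from $t\mapsto e^{xt}$ its chord through the endpoints of $I_1$. The difference is nonpositive on $I_1$ and nonnegative elsewhere.

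For $\lambda\ge0$, the transform $L_\lambda=L-\lambda D$ of $v-\lambda\nu$ thus satisfies $L_\lambda\le L$ and $L_\lambda(0)=L(0)$. Let $\lambda_1$ be the first $\lambda$ at which one of the first three pieces of $v-\lambda\nu$ vanishes. Then $v-\lambda_1\nu$ has at most $d-1$ sign changes. If $L_{\lambda_1}\ge0$ on $\R$, the induction hypothesis applied to $L_{\lambda_1}$ finishes the proof.

Otherwise $L_{\lambda'}$ takes a negative value for some $\lambda'\in(0,\lambda_1)$. The end pieces of $v-\lambda'\nu$ are still positive, so the set $\{L_{\lambda'}\le0\}=\{D/L\ge1/\lambda'\}$ is compact. Hence $D/L$ attains its maximum $1/\lambda_*$ over $\R$, and $\lambda_*<\lambda'$. Now $0\le L_{\lambda_*}\le L$, the function $L_{\lambda_*}$ has a real zero, and $v-\lambda_*\nu$ has at most $d$ sign changes. Case 1 applies to $L_{\lambda_*}$.
\end{proof}

Call a pair $f,g\in\cG_{K,1}$ \emph{generic} if its $2K$ variances are distinct and greater than one. Every pair is an $L^1$ limit of generic pairs.

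\begin{lemma}[Supporting functions for mixtures]\label{lem:support}
For a generic pair, $f-g$ has at most $4K-2$ zeros and is supported by $\cQ_{4K-2}$, while $F-G$ is supported by $\cQ_{4K-3}$.
\end{lemma}

\begin{proof}
A nontrivial linear combination of $J$ normal densities with distinct variances has at most $2J-2$ real zeros \citep{kalai2010}. This applies to $f-g$. It also applies to the combination $u$ obtained from $f-g$ by lowering every variance by one. Since $\int u=0$, the primitive $U$ of $u$ has at most $4K-3$ sign changes. Finally,
\[
(f-g)(x)=\phi(x)\int e^{xt}e^{-t^2/2}u(t)\,dt,
\qquad
(F-G)(x)=\phi(x)\int e^{xt}e^{-t^2/2}U(t)\,dt .
\]
Apply Lemma~\ref{lem:laplace}, noting that $e^{bx}\phi(x)$ is a multiple of $\phi(x-b)$.
\end{proof}

\begin{lemma}[Weighted polynomials as limits of mixtures]\label{lem:limit}
Let $q(x)=P(x)\phi(x-b)$ with $P$ of degree exactly $4K-3$. There are $\lambda\ne0$ and pairs $f_\varepsilon,g_\varepsilon\in\cG_{K,1}$, defined for all small $\varepsilon>0$, such that
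\[
\sup_x e^{(x-b)^2/4}\Big|\frac{F_\varepsilon(x)-G_\varepsilon(x)}{\lambda\varepsilon^{4K-2}}-q(x)\Big|\longrightarrow0
\qquad(\varepsilon\to0).
\]
\end{lemma}

\begin{proof}
We may take $b=0$. Consider signed measures
\[
u_\vartheta=\sum_{j=1}^J(-1)^{j-1}w_jN(\mu_j,s_j^2),\qquad w_j>0,\quad s_j>0,
\]
with parameter vector $\vartheta$ and moments $m_k(\vartheta)$. We claim that for every $J\ge2$, with $D=2J-2$, there is a point $\vartheta_0$ at which
\begin{enumerate}
\item $m_0=\cdots=m_{D-1}=0$;
\item the Jacobian of $(m_0,\ldots,m_{D-1})$ has rank $D$;
\item $(-1)^{J-1}m_D>0$.
\end{enumerate}
For $J=2$, take $N(0,1)-N(0,2)$.

To pass from $J$ to $J+1$, add the term $(-1)^Jw\,y^DN(\mu,y^{-2})$. Apart from its sign, its $k$th moment is $wy^DE(\mu+Z/y)^k$, with $Z$ standard normal. Since $D$ is even, this is a polynomial in $(w,\mu,y)$ for $k\le D+1$. At $y=0$ it equals $0$ for $k<D$, $w(D-1)!!$ for $k=D$, and $w\mu(D+1)!!$ for $k=D+1$. By property 3, the equations $m_0=\cdots=m_{D+1}=0$ for the enlarged sum have a solution with $y=0$, $\vartheta=\vartheta_0$ and $w>0$. There, their Jacobian in $(\vartheta,w,\mu)$ is block triangular of full rank. The implicit function theorem gives nearby solutions of full rank for small $y>0$. At these solutions $m_{D+2}=(-1)^Jw(D+1)!!\,y^{-2}+O(1)$, which proves the claim.

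Now take $J=2K$, so that $D=4K-2$. Write
\[
q=\sum_{k=1}^Da_k\frac{(-1)^k}{k!}\Phi^{(k)},\qquad a_D\ne0,
\]
and put $\lambda_0=m_D(\vartheta_0)/a_D$. By properties 1 and 2, we can choose $\vartheta_\varepsilon\to\vartheta_0$ with $m_0=0$ and $m_k=\lambda_0a_k\varepsilon^{D-k}$ for $1\le k<D$. Taylor's formula gives, uniformly in $x$,
\[
\int\Phi(x-\varepsilon t)\,u_{\vartheta_\varepsilon}(dt)
=\lambda_0\varepsilon^D\{q(x)+o(1)e^{-x^2/4}\}.
\]
For the remainder we used $|\Phi^{(D+1)}(x-s)|\le Ce^{-(x-s)^2/3}\le Ce^{-x^2/4+s^2}$, together with the boundedness of $\int|t|^{D+1}e^{\varepsilon^2t^2}|u_{\vartheta_\varepsilon}|(dt)$ for small $\varepsilon$.

The left side is an alternating combination of the CDFs of $N(\varepsilon\mu_j,1+\varepsilon^2s_j^2)$. Since $m_0=0$, its $K$ positive terms and its $K$ negative terms have the same total weight, and this weight has a positive limit. Dividing by it gives $F_\varepsilon-G_\varepsilon$.
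\end{proof}

We can now deduce the theorem. Assume statement 2, and take a generic pair and a point $x_0$ with $F(x_0)\ne G(x_0)$. The supporting function $q$ from Lemma~\ref{lem:support} gives
\[
|F(x_0)-G(x_0)|=|q(x_0)|\le\Lambda\sup_T|q|\le\Lambda\sup_T|F-G| .
\]
Statement 1 follows for all pairs by taking limits. Conversely, statement 1 and Lemma~\ref{lem:limit} give statement 2 for degree exactly $4K-3$. Lower degrees follow by letting the leading coefficient tend to zero. \qed

\section{Proof of Theorem \ref{thm:threshold}}

Constants in this section may depend on $\theta$, but not on $K$. Put
\[
\Lambda_d=\sup_{0\ne q\in\cQ_d}\frac{\|q\|_\infty}{\sup_m|q(\tau_m)|}.
\]
This is finite. Indeed, we may restrict to the compact family with $|b|\le h$ and a coefficient vector of norm one, and no member of that family vanishes at $d+1$ points.

Let $\mathcal A$ be the class of unions of at most $2K$ intervals. Let $\mathcal A_h$ consist of those members of $\mathcal A$ that are unions of bins. The zero count in Lemma~\ref{lem:support} shows that
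\begin{equation}\label{eq:scheffe}
\|f-g\|_1=2\sup_{S\in\mathcal A}\Big|\int_S(f-g)\Big|,
\qquad
\|\bm p(f)-\bm p(g)\|_1=2\sup_{S\in\mathcal A_h}\Big|\int_S(f-g)\Big|
\end{equation}
for generic pairs, and hence for all pairs by continuity. The first supremum lies between $\|F-G\|_\infty$ and $4K\|F-G\|_\infty$. The second satisfies the same bounds with $\sup_m|(F-G)(\tau_m)|$. Theorem~\ref{thm:reduction} therefore gives
\begin{equation}\label{eq:compare}
\frac{\Lambda_{4K-3}}{4K}\le\kappa(K,\theta)\le4K\Lambda_{4K-3}<\infty .
\end{equation}

The next two lemmas are used for $\theta<1$, and the two after them for $\theta\ge1$. The first is a standard weighted Bernstein--Walsh estimate \citep[see][]{saff1997}.

\begin{lemma}[Growth of weighted polynomials]\label{lem:growth}
Let $q(x)=P(x)\phi(x-b)\in\cQ_d$ with $d\ge1$, and let $A=\sqrt{2d}$. Then
\[
|q(x+iy)|\le\max_{|t-b|\le A}|q(t)|\,
\exp\Big\{-\tfrac12(|x-b|-A)_+^2+A|y|+\tfrac12y^2\Big\}.
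\]
\end{lemma}

\begin{proof}
Take $b=0$ and $y\ge0$. Let $S(z)=\sqrt{z^2-A^2}$, with the branch that behaves like $z$ at infinity, and put
\[
J(z)=\tfrac12zS(z)-d\log\{(z+S(z))/A\}.
\]
Then $J'=S$. The function $qe^J$ is single valued and analytic off $[-A,A]$ and bounded at infinity, and $|e^J|=1$ on $[-A,A]$. The maximum principle gives $|q|\le e^{-\re J}\max_{[-A,A]}|q|$. On the real line, $\re J(x)\ge\frac12(|x|-A)_+^2$. Also $|z-S|=A^2/|z+S|\le A$, so $-\partial_y\re J=\im S\le A+y$. Integrate in $y$.
\end{proof}

To localize, we use the entire function $W(z)=(z-\sin z)/z^3$. It satisfies $W(x)\asymp(1+x^2)^{-1}$ and $|W(x+iy)|\le Ce^{|y|}W(x)$. Cauchy's estimate then gives $|W'|\le CW$ on $\R$.

\begin{lemma}[Local frequency bound]\label{lem:freq}
For every $\zeta>1$ there are $\varepsilon_0>0$ and $K_0$ such that the following holds. Let $K\ge K_0$, $A=\sqrt{8K}$, $0<\varepsilon\le\varepsilon_0$, $a\in\R$ and $w(x)=W(\varepsilon A(x-a))$. For every generic pair, the function $u=(f-g)w$ satisfies
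\[
u(x)^2+A^{-2}u'(x)^2\le\zeta^2\|u\|_\infty^2\qquad\text{for all }x\in\R .
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails at points $x_0$ along a sequence with $K\to\infty$ and $\varepsilon\to0$. By continuity we may assume that $u(x_0)\ne0$. Let $q\in\cQ_{4K}$ support $f-g$ at $x_0$, with center $b$, and put $M=\|u\|_\infty$. Then $|qw|\le M$ on $\R$, and $qw$ has the same value and derivative as $u$ at $x_0$.

Fix $x$ and write $\ell=(|x-b|-A)_+$. For $|t-b|\le A$ and $\varepsilon\le1$,
\[
|q(t)|w(x)\le M\frac{w(x)}{w(t)}\le CM\{1+A^2(\ell+2A)^2\}\le CMA^4e^{\ell^2/2}.
\]
By Lemma~\ref{lem:growth}, the entire function $\psi(z)=(qw)(x_0+z/A)/M$ therefore satisfies
\[
|\psi(x+iy)|\le CA^4\exp\{(1+\varepsilon)|y|+y^2/(2A^2)\}.
\]
Since $|\psi|\le1$ on $\R$, the three lines theorem on the strips $0\le\pm y\le A$ gives
\[
|\psi(x+iy)|\le e^{(1+o(1))|y|},\qquad|y|\le A .
\]
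A subsequence thus converges locally uniformly to an entire function $\psi_\infty$ of exponential type at most one that is real and bounded by one on $\R$. Every such function satisfies $\psi_\infty^2+(\psi_\infty')^2\le1$ on $\R$ \citep{duffin1937}. This contradicts $\psi(0)^2+\psi'(0)^2>\zeta^2$.
\end{proof}

The next lemma describes the measure of \citet{douglas1993}. We verify directly the properties that we need.

\begin{lemma}[Constrained equilibrium measure]\label{lem:eq}
Let $\theta\ge1$, let $r$ be as in \eqref{eq:Psi}, and put $\bar\rho=\sqrt2/(\pi\theta)$, $\beta=2\bar\rho\eK$ and $\alpha=r\beta$. There is a probability density $\rho\le\bar\rho$ on $[-\beta,\beta]$, equal to $\bar\rho$ on $[-\alpha,\alpha]$ and positive on $(-\beta,\beta)$, with the following property. The function
\[
V(s)=\int\log|s-t|\,\rho(t)\,dt-\frac{s^2}2
\]
is even and continuously differentiable, nonincreasing on $[0,\infty)$, and constant on $[\alpha,\beta]$. Moreover $V(0)-V(\alpha)=\Psi(\theta)$, and this is positive if $\theta>1$.
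\end{lemma}

\begin{proof}
First let $\theta>1$. Put $\gamma^2=\beta^2(1-\eE/\eK)$. The first equation in \eqref{eq:Psi} is equivalent to
\begin{equation}\label{eq:mass}
\tfrac12(\alpha^2+\beta^2)-\gamma^2=1 .
\end{equation}
On the closed upper half-plane define
\[
R(z)=\sqrt{(z^2-\alpha^2)(z^2-\beta^2)},
\qquad
H(z)=\int_\beta^z\frac{t^2-\gamma^2}{R(t)}\,dt ,
\]
with $R(z)\sim z^2$ at infinity. Let $\eK'$ and $\eE'$ be the elliptic integrals of modulus $\sqrt{1-r^2}$. The standard substitutions and Legendre's relation $\eE\eK'+\eE'\eK-\eK\eK'=\pi/2$ give
\[
\int_0^\alpha\frac{t^2-\gamma^2}{|R(t)|}\,dt=\beta(\eK-\eE)-\frac{\gamma^2\eK}\beta=0,
\qquad
\int_\alpha^\beta\frac{t^2-\gamma^2}{|R(t)|}\,dt=\beta\eE'-\frac{\gamma^2\eK'}\beta=\pi\bar\rho .
\]
In particular $0<\gamma^2<\alpha^2$.

The points $\pm\alpha$ and $\pm\beta$ cut $\R$ into five intervals, on which $R/|R|$ equals $1,i,-1,-i,1$ from right to left. Hence $H$ is real and odd for $|s|\ge\beta$, and positive for $s>\beta$. For $\alpha\le|s|\le\beta$ it is purely imaginary, and $\im H$ decreases from $\pi\bar\rho$ to $0$ as $|s|$ grows. For $|s|\le\alpha$,
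\[
H(s)=i\pi\bar\rho+\int_0^s\frac{\gamma^2-t^2}{|R(t)|}\,dt,
\]
whose real part is odd and is positive on $(0,\alpha)$.

By reflection, $z-H(z)$ is analytic off $[-\beta,\beta]$. By oddness and \eqref{eq:mass}, it equals $1/z+O(z^{-3})$ at infinity. Cauchy's formula gives $z-H(z)=\int\rho(t)(z-t)^{-1}dt$ with $\rho=\im H/\pi$, so $\int\rho=1$ and $V'=-\re H$.

It remains to compute $V(0)-V(\alpha)=\int_0^\alpha\re H>0$. Integrate by parts, substitute $y=s^2$, and use \eqref{eq:mass}:
\[
\int_0^\alpha\re H
=\frac12\int_0^{\alpha^2}\frac{y-\gamma^2}{\sqrt{(\alpha^2-y)(\beta^2-y)}}\,dy
=\frac12\log\frac{\beta+\alpha}{\beta-\alpha}-\frac{\alpha\beta}2=\Psi(\theta).
\]
For $\theta=1$ we have $\alpha=0$ and $\beta=\sqrt2$. The conclusions then follow in the same way from $H(z)=\sqrt{z^2-2}$.
\end{proof}

\begin{lemma}[Growth between bin boundaries]\label{lem:Lambda}
If $\theta\ge1$, $K\ge2$ and $d\in\{4K-3,4K-7\}$, then $\log\Lambda_d=4K\Psi(\theta)+O(\log K)$.
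\end{lemma}

\begin{proof}
Put $N=4K$. Since $1\le\Lambda_d<\infty$, we may assume that $N$ is large. The substitution $x=b+\sqrt N s$ turns $q$ into a polynomial times $e^{-Ns^2/2}$. It turns the bin boundaries into a lattice $\mathcal L$ with spacing $\delta=1/(\bar\rho N)$. All estimates below are uniform in the offset of $\mathcal L$.

Let $\nu(s)=N\int_{-\infty}^s\rho$, which grows by at most one over each lattice step, and define
\[
Z_0=\{z\in\mathcal L:\lfloor\nu(z)\rfloor>\lfloor\nu(z-\delta)\rfloor\}.
\]
This set has $N$ points, lies in $[-\beta,\beta+\delta]$, and contains $\mathcal L\cap[-\alpha+\delta,\alpha]$. Its counting function differs from $\nu$ by at most two. For $Z\subset Z_0$ with at least $N-7$ points, put $\omega_Z(s)=e^{-Ns^2/2}\prod_{z\in Z}|s-z|$. We claim that
\begin{align}
\log\omega_Z(s)&\le NV(s)+C\log N&&\text{for all }s\in\R,\label{eq:up}\\
\log\omega_Z(s)&\ge NV(s)-C\log N&&\text{if }|s|\le\beta+2\text{ and }\operatorname{dist}(s,Z)\ge\delta/2.\label{eq:low}
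\end{align}

For $|s|\le\beta+2$, the function $t\mapsto\log\max(|s-t|,\delta)$ has size and variation $O(\log N)$ on $[-\beta,\beta+1]$. Integration by parts shows that its sum over $Z$ differs from its integral against $d\nu$ by $O(\log N)$. Removing the truncation at $\delta$ changes the integral by at most $2N\bar\rho\delta=2$. It can only lower the sum, and it lowers it by at most $2\log2$ when $\operatorname{dist}(s,Z)\ge\delta/2$. This proves both bounds for such $s$. For $|s|>\beta+2$, the function $\log|s-t|$ is nonnegative on $[-\beta,\beta+1]$, with variation bounded uniformly in $s$. This gives \eqref{eq:up} for $Z_0$, and hence for its subsets.

For the upper bound on $\Lambda_d$, choose $Z\subset Z_0$ with $d+1$ points. On $Z$ we have $V\ge V(\alpha)-C\delta$, while $V\le V(0)$ everywhere. Lagrange interpolation with \eqref{eq:up} and \eqref{eq:low} gives
\[
|q(s)|\le\sum_{z\in Z}|q(z)|\frac{\omega_{Z\setminus\{z\}}(s)}{\omega_{Z\setminus\{z\}}(z)}
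\le N^Ce^{N\Psi(\theta)}\sup_{\mathcal L}|q| .
\]

The lower bound is trivial for $\theta=1$. For $\theta>1$, let $Z$ consist of the $d$ leftmost points of $Z_0$, and take $q$ with $|q|=\omega_Z$. For large $N$, this $q$ vanishes on $\mathcal L\cap[-\alpha+\delta,\alpha]$. At all other lattice points $V\le V(\alpha)+C\delta$, so $\sup_{\mathcal L}|q|\le N^Ce^{NV(\alpha)}$. At a lattice midpoint nearest to zero, \eqref{eq:low} gives $|q|\ge N^{-C}e^{NV(0)}$.
\end{proof}

Part 2 of the theorem follows from \eqref{eq:compare} and Lemma~\ref{lem:Lambda}.

For part 1, let $\theta<1$ and put
\[
s_\theta=\frac{\sin\pi\theta}{\pi\theta},\qquad
\eta=\min\{s_\theta/2,\ \pi(1-\theta)\},\qquad
\zeta=\frac1{\cos\eta}.
\]
Take a generic pair and use the notation of Lemma~\ref{lem:freq}, with $K\ge K_0$. Note that $Ah=\pi\theta$. Since $|W'|\le CW$, we can fix $\varepsilon\le\varepsilon_0$, depending only on $\theta$, so that $|1-w(\tau_m)/w(x)|\le s_\theta/4$ for all $m$ and all $x$ in the $m$th bin.

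The function $|u|$ attains its maximum $M$ at some $x_0$. Exchanging $f$ and $g$ if necessary, assume that $u(x_0)=M$. Let $B=(\tau_{m-1},\tau_m]$ be the bin containing $x_0$. By Lemma~\ref{lem:freq}, the function $\arccos\{u/(\zeta M)\}$ is $A$-Lipschitz, and it equals $\eta$ at $x_0$. Since $\eta+Ah\le\pi$, for $x\in B$ we get
\[
u(x)\ge\zeta M\cos(\eta+A|x-x_0|)\ge\zeta M\{\cos A(x-x_0)-\eta\}.
\]
The inequality $\sin y+\sin y'\ge\sin(y+y')$ for $y,y'\in[0,\pi]$ shows that $\int_B\cos A(x-x_0)\,dx\ge hs_\theta$. Thus $\int_Bu\ge Mhs_\theta/2$. By the choice of $\varepsilon$, it follows that $w(\tau_m)\int_B(f-g)\ge Mhs_\theta/4$. Consequently, for every $a\in\R$,
\[
W(0)|f(a)-g(a)|\le M\le\frac4{hs_\theta}\sum_mW(\varepsilon A(\tau_m-a))\,|p_m(f)-p_m(g)| .
\]
Integrating over $a$ gives
\[
\|f-g\|_1\le\frac{4\|W\|_1}{W(0)\,\varepsilon\sin\pi\theta}\,\|\bm p(f)-\bm p(g)\|_1 .
\]
This extends to all pairs by continuity. The finitely many $K<K_0$ are covered by \eqref{eq:compare}. \qed

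\section{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{cor:post}}

Let $P_n$ be the empirical distribution of the sample and $P_g$ the law with density $g$. The class $\mathcal A$ has Vapnik--Chervonenkis dimension $4K$. Hence, for an absolute constant $C$,
\begin{equation}\label{eq:vc}
E_g\sup_{S\in\mathcal A}|P_n(S)-P_g(S)|\le C\sqrt{K/n}
\end{equation}
\citep[Chapters 3 and 4]{devroye2001}. The next lemma uses standard arguments from the same source.

\begin{lemma}[Basic risk bounds]\label{lem:raw}
There are absolute constants $c,C>0$ such that, for $n\ge K$,
\[
c\sqrt{K/n}\le\Rr\le C\sqrt{K/n},
\qquad
\Rb\le C\kappa(K,\theta)\sqrt{K/n}.
\]
\end{lemma}

\begin{proof}
Choose $\hat g$ in a countable dense subset of $\cG_{K,1}$ to minimize $\sup_{\mathcal A_h}|P_n-P_{\hat g}|$ up to an error of $1/n$. This uses only $\bm v$. By \eqref{eq:scheffe} and the triangle inequality,
\[
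\|\hat g-g\|_1\le2\kappa(K,\theta)\Big\{2\sup_{\mathcal A_h}|P_n-P_g|+\frac1n\Big\}.
\]
Now \eqref{eq:vc} bounds $\Rb$. Using $\mathcal A$ in place of $\mathcal A_h$ bounds $\Rr$ from above.

For the lower bound, let $\delta=\frac12\sqrt{K/n}$ and
\[
g_a(x)=\frac1K\sum_{k=1}^K\phi(x-kL-a_k\delta),\qquad a\in\{-1,1\}^K .
\]
For $L$ large enough, $a_k\ne a_k'$ implies $\int_{kL-1}^{kL+1}|g_a-g_{a'}|\ge c\delta/K$. If $a$ and $a'$ differ in one coordinate, convexity bounds the Kullback--Leibler divergence between the laws of the samples by $2n\delta^2/K=1/2$. Assouad's lemma gives $\Rr\ge c'\delta$.
\end{proof}

The upper bounds in Theorem~\ref{thm:minimax} follow from Lemma~\ref{lem:raw} and Theorem~\ref{thm:threshold}.

For the lower bound, let $\theta\ge1$, $K\ge2$ and $d=4K-7$. Constants may now depend on $\theta$. Choose $q\in\cQ_d$ of exact degree $d$ with $\sup_m|q(\tau_m)|=1$ and $\|q\|_\infty\ge\Lambda_d/2$. Translating $q$ and the bins together, assume that its center is $b=0$. Lemma~\ref{lem:Lambda} gives $\|q\|_\infty\le e^{CK}$, so Lemma~\ref{lem:growth} gives $|q(x)|\le e^{-x^2/4}$ for $|x|\ge C'\sqrt K$.

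Apply Lemma~\ref{lem:limit} with $K-1$ components, and put $\eta=|\lambda|\varepsilon^{4K-6}$. For all small $\varepsilon$,
\[
|(F_\varepsilon-G_\varepsilon)(\tau_m)|\le C\eta\,e^{-\tau_m^2/(2K)}\quad\text{for all }m,
\qquad
\|F_\varepsilon-G_\varepsilon\|_\infty\ge\eta\Lambda_d/4 .
\]
Let $g_0$ be the $N(0,K)$ density. Then $f=(f_\varepsilon+g_0)/2$ and $g=(g_\varepsilon+g_0)/2$ belong to $\cG_{K,1}$, and $\|f-g\|_1\ge\eta\Lambda_d/4$. Since $h\asymp K^{-1/2}$, both bins adjacent to $\tau_m$ have probability at least $cK^{-1}e^{-2\tau_m^2/(3K)}$ under $g$. Therefore
\[
\sum_m\frac{\{p_m(f)-p_m(g)\}^2}{p_m(g)}\le CK\eta^2\sum_me^{-\tau_m^2/(3K)}\le C_1K^2\eta^2 .
\]
For every sufficiently large $n$ we can choose $\varepsilon$ so that $C_1K^2\eta^2=1/(2n)$. The two laws of $\bm v$ then have Kullback--Leibler divergence at most $1/2$. Le Cam's two-point bound gives
\[
\Rb\ge c\|f-g\|_1\ge\frac{c'\Lambda_{4K-7}}{K\sqrt n}.
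\]
Lemmas~\ref{lem:Lambda} and \ref{lem:raw} complete the proof of Theorem~\ref{thm:minimax}. \qed

\medskip
For Corollary~\ref{cor:post}, put
\[
D=\int\prod_{i=1}^n\frac{g(Y_i)}{g^*(Y_i)}\,\Pi(dg),
\qquad
D_h=\int\prod_m\Big\{\frac{p_m(g)}{p_m(g^*)}\Big\}^{v_m}\Pi(dg)=E_{g^*}(D\mid\bm v).
\]
Under the prior mass condition, Lemma 8.1 of \citet{ghosal2000} gives $P_{g^*}(D<e^{-3n\epsilon^2})\le1/(n\epsilon^2)$. When $D_h<\frac12e^{-3n\epsilon^2}$, Markov's inequality shows that this event has conditional probability at least $1/2$ given $\bm v$. Hence
\[
P_{g^*}\big(D_h<\tfrac12e^{-3n\epsilon^2}\big)\le\frac2{n\epsilon^2}.
\]

Let $\mathcal E$ be the event that $\sup_{\mathcal A_h}|P_n-P_{g^*}|\le C_0\epsilon$, which depends only on $\bm v$. By \eqref{eq:vc} and the bounded differences inequality, $P_{g^*}(\mathcal E^c)\le e^{-n\epsilon^2}$ for an absolute constant $C_0$.

If $\|g-g^*\|_1>2(C_0+2)\kappa(K,\theta)\epsilon$, then \eqref{eq:scheffe} provides $S\in\mathcal A_h$ with $|P_g(S)-P_{g^*}(S)|>(C_0+2)\epsilon$. Hoeffding's inequality then gives $P_g(\mathcal E)\le e^{-8n\epsilon^2}$. By Fubini's theorem, the expected posterior mass of these densities is at most
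\[
\frac2{n\epsilon^2}+e^{-n\epsilon^2}+2e^{3n\epsilon^2}e^{-8n\epsilon^2}\le\frac4{n\epsilon^2},
\]
as claimed. \qed

\end{document}
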